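\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathbb{T}}}

\title{Sharp dimension-free error bounds for rank constraints\\
on nonnegative and box-constrained matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a nonnegative matrix that is close to rank $r\ge 2$ can be from the
nonnegative matrices of rank at most $r$. In every Schatten norm we prove a H\"older error
bound whose constant is independent of the matrix size, and show that no such bound has a larger
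exponent. In the Frobenius norm the exponent is $1/2$ up to rank six and $4/(r+2)$ thereafter.
The same exponents hold for doubly nonnegative matrices and, with $r+1$ in place of $r$ and errors
measured against the radius of the box, for matrices with entries in $[0,\alpha]$ or $[-\alpha,\alpha]$.
On the nonnegative part of a Frobenius ball, the square root of the gap in the nuclear norm
equilibrium constraint is an exact penalty for every Lipschitz objective, while larger powers can fail.
We also prove that alternating projections between the nonnegative matrices and the matrices of rank
at most $r$ converge from every starting point, at a rate independent of the size.
\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}

Let $\R^{m\times n}$ carry the trace inner product, and for $p\in[1,\infty]$ let $\|X\|_p$ be the
$\ell_p$-norm of the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The cases $p=1,2,\infty$
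are also written $\|X\|_*$, $\|X\|_F$ and $\|X\|$. Given a closed convex set
$\Omega\subseteq\R^{m\times n}$, a Lipschitz function $f$ and a positive integer $r$, consider the problem
\begin{equation}\label{prob}
 \min\big\{f(X):\ X\in\Gamma_r\big\},\qquad
 \Gamma_r:=\Omega\cap\Lambda_r,\quad \Lambda_r:=\{X\ |\ {\rm rank}(X)\le r\}.
\end{equation}
The graph of $\partial\|\cdot\|_*$ consists of the pairs $(X,Y)$ with $\|Y\|\le1$ for which the gap
$\|X\|_*-\langle X,Y\rangle$ vanishes \cite[Lemma 2.1]{LP}. The least value of this gap over
$\|Y\|\le1$, $\|Y\|_*\le r$ is $\sum_{j>r}\sigma_j(X)$. Hence \eqref{prob} is equivalent to the
mathematical program with equilibrium constraints (MPEC)
\begin{equation}\label{mpec}
 \min\big\{f(X):\ X\in\Omega,\ \|Y\|_*\le r,\ (X,Y)\in{\rm gph}\,\partial\|\cdot\|_*\big\}.
\end{equation}

Liu and Pan \cite{LP} computed the normal cones to this graph as a step toward an optimality and
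stability theory for rank problems. To penalize or perturb the equilibrium constraint one needs a second
ingredient, which involves $\Omega$: an error bound. For $X\in\Omega$ put
\[
 e_p(X):=\min_{Z\in\Lambda_r}\|X-Z\|_p,\qquad d_p(X):=\min_{Z\in\Gamma_r}\|X-Z\|_p .
\]
By the Eckart--Young--Mirsky theorem, $e_p(X)$ is the $\ell_p$-norm of $(\sigma_j(X))_{j>r}$.
The question is how large $d_p(X)$ can be in terms of $e_p(X)$. It arises whenever an image, a
probability table or a discretized density is compressed, because a truncated SVD may leave the
admissible range of entries. Such matrices are large, so the useful bounds are those that do not
depend on $m$ and $n$.

\medskip

Bi and Pan \cite{BP} proved Lipschitz error bounds for three special sets $\Omega$. Qian, Pan and Liu
\cite{QPL} identified such bounds with a calmness property, gave normal cone criteria for it, checked
the criteria on examples with nonnegativity and semidefinite constraints, and derived exact penalties.
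These criteria concern one point in a space of fixed dimension. Nonnegative approximations of low rank
were studied through convex relaxation by Grussler and Rantzer \cite{GR}, and through alternating
projections by Song and Ng \cite{SN}. The convergence theory used for the latter method is local and
assumes a regular intersection \cite{SN,LLM,Bud}. To our knowledge, neither a size-independent error
bound nor a global convergence theorem has been available for nonnegative matrices when $r\ge2$.

\medskip

We find the exact exponent. For $r\ge2$ define
\begin{equation}\label{theta}
 \kappa(r,p):=\frac{r-2}{2}\Big(1-\frac1p\Big),\qquad
 \theta(r,p):=\min\Big\{\frac12,\ \frac{1}{1+\kappa(r,p)}\Big\},
\end{equation}
so that
\[
 \theta(r,1)=\frac12,\qquad \theta(r,2)=\min\Big\{\frac12,\frac{4}{r+2}\Big\},\qquad
 \theta(r,\infty)=\min\Big\{\frac12,\frac2r\Big\}.
\]
When $\Omega$ is the cone of nonnegative matrices or of doubly nonnegative matrices,
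Theorem \ref{thm-cone} gives
\begin{equation}\label{main}
 d_p(X)\le e_p(X)+Cr^2\|X\|^{1-\theta}e_p(X)^{\theta}\qquad\forall X\in\Omega,
\end{equation}
with $\theta=\theta(r,p)$ and an absolute constant $C$. Theorem \ref{thm-box} treats the boxes
$[0,\alpha]^{m\times n}$ and $[-\alpha,\alpha]^{m\times n}$, where the exponent is $\theta(r+1,p)$ and
$\alpha\sqrt{mn}$ takes the place of $\|X\|$. Theorem \ref{thm-sharp} shows that none of these exponents
can be increased in a size-independent bound. For the nonnegative matrices in a Frobenius ball we then
obtain an exact penalty for \eqref{mpec} with the best power (Theorem \ref{thm-penalty}). Finally, we show
that the method of \cite{SN} converges from every starting point and, when started from a truncated SVD,
attains the exponent $\theta(r,2)$ (Theorem \ref{thm-ap}).

\medskip

The proof has two main steps. A negative entry of a matrix of rank $r$ is a pair of vectors
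$u,v\in\R^r$ with $\langle u,v\rangle<0$. We index such pairs by $u-v$. This is Minty's parametrization
\cite{Minty}, the device by which \cite{LP} passes from the graph of $\partial\|\cdot\|_*$ to a
projection. Pairs with nearby indices force further negative entries, and a volume estimate then
shows that changing rows and columns slightly is enough to cover all of them. The second step chooses
the factorization so that this change does not raise the rank.

\medskip

Inequalities between vectors or matrices are entrywise, as are $|K|$, $K_+:=\max(K,0)$ and
$K_-:=\max(-K,0)$. A matrix is doubly nonnegative if it is nonnegative and symmetric positive
semidefinite (PSD). For a vector, $\|\cdot\|$ is the Euclidean norm, and ${\bf e}_i$ is the $i$th
coordinate vector. A factorization $K=UV^\T$ has \emph{width} $d$ if $U$ and $V$ have $d$ columns.
We denote their rows by $u_i$ and $v_j$, call $b:=(\|u_i\|)_i$ and $c:=(\|v_j\|)_j$ the
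\emph{row norms} of the factorization, and put $\hat u_i:=u_i/b_i$ and $\hat v_j:=v_j/c_j$
(zero for a zero row). The letter $C$ stands for absolute constants.

%-------------------------------------------------------------------------
\section{Preliminaries}

We need four lemmas. The first dominates a matrix by one of rank one.

\begin{lemma}\label{lem-dom}
For every $R\in\R^{m\times n}$ there are vectors $x,y\ge0$ with $|R|\le xy^\T$ and
$\|x\|^2=\|y\|^2=\|R\|_*$. If $R$ is symmetric, one may take $x=y$.
\end{lemma}
\begin{proof}
From an SVD $R=P\Sigma Q^\T$ form the factorization $R=(P\Sigma^{1/2})(Q\Sigma^{1/2})^\T$, and let
$x,y$ be its row norms. If $R$ is symmetric, choose $P$ and $Q$ to agree up to the signs of their columns.
\end{proof}

The leading singular vectors of a nonnegative matrix can absorb such a rank-one term. This already
settles the case of the nuclear norm.

\begin{lemma}\label{lem-perron}
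Let $X\ge0$ and $r\ge1$. There is a nonnegative $\widehat X\in\Lambda_r$ with
\[
 \|X-\widehat X\|_*\le 2\sqrt{\|X\|\,e_1(X)}+2e_1(X).
\]
If $X$ is PSD, then $\widehat X$ may be taken PSD.
\end{lemma}
\begin{proof}
Since $X\ge0$, the maximum $\sigma_1=\|X\|$ of $a^\T Xa'$ over unit vectors is attained at some $a,a'\ge0$.
Complete them to an SVD and let $X_r$ be its truncation to $r$ terms. Lemma \ref{lem-dom} gives
$|X-X_r|\le xy^\T$ with $\|x\|^2=\|y\|^2=e_1(X)$. Set
\[
 \widehat X:=\big(X_r-\sigma_1aa'^\T\big)+(\sqrt{\sigma_1}\,a+x)(\sqrt{\sigma_1}\,a'+y)^\T .
\]
Then $\widehat X\in\Lambda_r$, $\widehat X\ge X_r+xy^\T\ge X\ge0$, and
$\|\widehat X-X_r\|_*\le2\sqrt{\sigma_1e_1(X)}+e_1(X)$. In the PSD case use an eigenvalue decomposition
with $a=a'\ge0$, and take $x=y$.
\end{proof}

The next lemma is where the exponent \eqref{theta} originates. Its proof is given in the Appendix.

\begin{lemma}\label{lem-cover}
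Let $r\ge2$, $p\in[1,\infty]$ and $\theta=\theta(r,p)$. Let $K=UV^\T$ be a factorization of width at most
$r$ with row norms $b,c$, and suppose that $K+E\ge0$. Then there are vectors $x,y\ge0$ with
\[
 K_-\le xc^\T+by^\T\quad{\rm and}\quad
 \big(\|x\|^2+\|y\|^2\big)^{1/2}\le150\,\|E\|_p^{\theta}\big(\|b\|^2+\|c\|^2\big)^{1/2-\theta}.
\]
\end{lemma}

We are free to choose the factorization in Lemma \ref{lem-cover}, and shall do so by minimization.
The resulting balance condition is in the spirit of Forster's isotropic position \cite{Forster}.

\begin{lemma}\label{lem-balance}
Let $K\in\Lambda_r$, and let $\Psi:\R^m\times\R^n\to\R$ be continuously differentiable and coercive on
the nonnegative orthant. Among the factorizations of $K$ of width $r$, there is one whose row norms
minimize $\Psi(b,c)$. For it, with $(\phi,\psi):=\frac12\nabla\Psi(b,c)$ and
$Q_{ij}:=\phi_i\psi_j\langle\hat u_i,\hat v_j\rangle$, we have
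\[
 t:=\phi^\T b=\psi^\T c,\qquad \langle Q,K\rangle\ge t^2/r,\qquad
 |Q|\le|\phi||\psi|^\T,\qquad \|Q\|_*\le\|\phi\|\|\psi\| .
\]
\end{lemma}
\begin{proof}
The factorizations form a nonempty closed set, so a minimizer $(U,V)$ exists by coercivity. For symmetric
$H$, the pair $(U\exp(sH),V\exp(-sH))$ is again a factorization. Differentiating $\Psi$ at $s=0$ for all
such $H$ gives
\[
 \sum_i\phi_ib_i\,\hat u_i\hat u_i^\T=\sum_j\psi_jc_j\,\hat v_j\hat v_j^\T=:S .
\]
Thus ${\rm tr}\,S=\phi^\T b=\psi^\T c$. Taking the inner product of the two expressions for $S$ yields
$\langle Q,K\rangle=\|S\|_F^2\ge({\rm tr}\,S)^2/r$. Finally, $Q$ has a factorization with rows
$\phi_i\hat u_i$ and $\psi_j\hat v_j$, which gives the last two bounds.
\end{proof}

%-------------------------------------------------------------------------
\section{Sharp error bounds for $\Omega\cap\Lambda_r$}

We first prove the error bounds, then show that their exponents are optimal, and finally apply the
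estimates to penalization and to alternating projections.

\subsection{Error bounds}

The following proposition removes the negative entries of $K$ by a small change of its factors, up to a
remainder that is of second order in the nuclear norm.

\begin{proposition}\label{prop-key}
Let $r\ge2$, $p\in[1,\infty]$ and $\theta=\theta(r,p)$. Let $K=U_0V_0^\T$ have width at most $r$, with
$\|U_0\|,\|V_0\|\le1$. Suppose that $K+E\ge0$ and $\|E\|\le1$, and put $\delta:=1800\,r\|E\|_p^\theta$.
\begin{itemize}
\item[{\rm(a)}] With $\gamma(W):=\big(\|WV_0\|_F^2+\|W^\T U_0\|_F^2\big)^{1/2}$, every $W\ge0$ satisfies
\[
 \langle W,K_-\rangle\le\delta\max\big\{\gamma(W),\ \|E\|^{1/2}\|W\|\big\}.
\]
\item[{\rm(b)}] There are matrices $A,B,R$ with $\|A\|_F^2+\|B\|_F^2\le\delta^2$, $\|R\|_*\le\delta^2/2$ and
\begin{equation}\label{linear}
 K+AV_0^\T+U_0B^\T+R\ge0 .
\end{equation}
\end{itemize}
\end{proposition}
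\begin{proof}
(a) By homogeneity it suffices to prove $\langle W,K_-\rangle\le\delta$ when $\gamma(W)\le1$ and
$\|E\|\|W\|^2\le1$. Apply Lemma \ref{lem-balance} with
\[
 \Psi(b,c):=\|b\|^2+\|W^\T b\|^2+\|c\|^2+\|Wc\|^2 .
\]
Then $\phi=(I+WW^\T)b\ge0$, $\psi=(I+W^\T W)c\ge0$, and
\[
 t=\|b\|^2+\|W^\T b\|^2=\|c\|^2+\|Wc\|^2 .
\]
Both $\phi\psi^\T-Q$ and $K+E$ are nonnegative, hence so is their inner product. Therefore
\begin{equation}\label{tbound}
 t^2/r\le\langle Q,K\rangle\le\phi^\T K\psi+2\|E\|\|\phi\|\|\psi\| .
\end{equation}
Since $\|U_0\|\le1$ and $\|U_0^\T W\|\le1$, we have $\|U_0^\T\phi\|\le\|b\|+\|W^\T b\|\le\sqrt{2t}$.
Likewise $\|V_0^\T\psi\|\le\sqrt{2t}$, so $\phi^\T K\psi\le2t$. Moreover $\|\phi\|^2$ and $\|\psi\|^2$ are
at most $(1+\|W\|^2)t$, so the last term of \eqref{tbound} is at most $4t$. It follows that $t\le6r$.
Lemma \ref{lem-cover}, applied to the minimizing factorization, now gives
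\[
 \langle W,K_-\rangle\le x^\T Wc+b^\T Wy\le150\,\|E\|_p^\theta\,(2t)^{1/2-\theta}(2t)^{1/2}\le\delta .
\]

(b) Let $\mathcal C$ be the compact convex set of all $AV_0^\T+U_0B^\T+R$ with $A,B,R$ subject to the stated
norm bounds. Its support function is $\delta\gamma(W)+\frac12\delta^2\|W\|$. If $K+\mathcal C$ contained no
nonnegative matrix, separation would give $W\ge0$ with
\[
 \delta\gamma(W)+\tfrac12\delta^2\|W\|<-\langle W,K\rangle\le\langle W,K_-\rangle .
\]
This contradicts (a), because $\|E\|^{1/2}\le\|E\|^\theta\le\delta/2$.
\end{proof}

Lemma \ref{lem-perron} takes the square root of the remainder, which brings it back to order $\delta$.
This proves our main result.

\begin{theorem}\label{thm-cone}
Let $\Omega$ be the cone of nonnegative $m\times n$ matrices or the cone of doubly nonnegative
$n\times n$ matrices. Let $r\ge2$, $p\in[1,\infty]$ and $\theta=\theta(r,p)$. Then \eqref{main} holds with
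an absolute constant $C$.
\end{theorem}
\begin{proof}
We may assume $\|X\|=1$. Let $K=\overline U\Sigma\overline V^\T$ be an SVD of $X$ truncated to at most $r$
leading terms, so that $E:=X-K$ has $\|E\|\le1$ and $\|E\|_p=e_p(X)$. Put $U_0:=\overline U\Sigma^{1/2}$ and
$V_0:=\overline V\Sigma^{1/2}$, and let $\delta$ be as in Proposition \ref{prop-key}. It is enough to find
$\widehat X\in\Gamma_r$ with $\|K-\widehat X\|_*\le6r\delta$. If $\delta\ge1$, take $\widehat X=0$.

Let $\delta<1$, choose $A,B,R$ as in \eqref{linear}, and put $K':=(U_0+A)(V_0+B)^\T\in\Lambda_r$.
Then $K'+(R-AB^\T)\ge0$ and $\|R-AB^\T\|_*\le\delta^2$. By Lemma \ref{lem-dom}, there are $x,y\ge0$ with
\begin{equation}\label{Kprime}
 X':=K'+xy^\T\ge0,\qquad \|x\|,\|y\|\le\delta .
\end{equation}
We have $e_1(X')\le\delta^2$ and $\|X'\|\le(1+\delta)^2+\delta^2\le5$. Lemma \ref{lem-perron} gives a
nonnegative $\widehat X\in\Lambda_r$ with $\|X'-\widehat X\|_*\le7\delta$. Since
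$\|U_0\|_F,\|V_0\|_F\le\sqrt r$, we also have $\|X'-K\|_*\le\sqrt{2r}\,\delta+\frac32\delta^2$.
Adding the two bounds gives $\|K-\widehat X\|_*\le6r\delta$.

If $X$ is doubly nonnegative, take $U_0=V_0$. Averaging \eqref{linear} with its transpose, we may assume
that $A=B$ and that $R$ is symmetric. Then $x=y$ can be chosen, so $X'$ is PSD, and so is $\widehat X$.
\end{proof}

An upper bound on the entries of $K$ says that a matrix of rank at most $r+1$ is nonnegative.
This explains the shift of the exponent in the next theorem.

\begin{theorem}\label{thm-box}
Let $\Omega=[-\alpha,\alpha]^{m\times n}$ or $\Omega=[0,\alpha]^{m\times n}$ with $\alpha>0$. Let $r\ge1$,
$p\in[1,\infty]$ and $\theta=\theta(r+1,p)$. There is a constant $C_r$, depending only on $r$, such that
\[
 d_p(X)\le e_p(X)+C_r\big(\alpha\sqrt{mn}\big)^{1-\theta}e_p(X)^\theta\qquad\forall X\in\Omega .
\]
\end{theorem}
\begin{proof}
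Scale so that $\alpha\sqrt{mn}=1$, and let $\xi\in\R^m$ and $\zeta\in\R^n$ be the positive constant unit
vectors. Then $|X|\le\xi\zeta^\T$ and $\|X\|\le1$. Let $K$ be a truncated SVD of $X$ as above, $E:=X-K$ and
$\delta:=\|E\|_p^\theta$. In this proof the constants in $O(\cdot)$ depend only on $r$. It suffices to find
$\widehat X\in\Gamma_r$ with $\|K-\widehat X\|_F=O(\delta)$, since $K-\widehat X$ has rank at most $2r$.
If $\delta\ge1$ we take $\widehat X=0$. So let $\delta<1$, which implies $\|E\|\le\delta^2$.

Call a nonnegative vector \emph{small} if its norm is $O(\delta)$. Call $Z\in\Lambda_r$ \emph{almost bounded}
if $|Z|\le(\xi+x)(\zeta+y)^\T$ for some small $x,y$. For this it is enough that $|Z|-\xi\zeta^\T$ be bounded
above by a sum of $O(1)$ terms of the forms $x\zeta^\T$, $\xi y^\T$ and $xy^\T$ with $x,y$ small.
For an almost bounded $Z$ define
\[
 Z^\flat_{ij}:=\frac{\xi_i}{\xi_i+x_i}\,Z_{ij}\,\frac{\zeta_j}{\zeta_j+y_j}.
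\]
Then $Z^\flat\in\Lambda_r$ and $|Z^\flat|\le\xi\zeta^\T$. Also
$|Z-Z^\flat|\le(\xi+x)(\zeta+y)^\T-\xi\zeta^\T$, so $\|Z-Z^\flat\|_F=O(\delta)$.

\medskip\noindent
{\bf Step 1:} a factorization with almost bounded rows. Let $\lambda:=\sqrt{2r}$ and apply
Lemma \ref{lem-balance} with $\Psi(b,c):=\|(b-\lambda\xi)_+\|^2+\|(c-\lambda\zeta)_+\|^2$. Here
$\phi=(b-\lambda\xi)_+$, $\psi=(c-\lambda\zeta)_+$, and
$t=\|\phi\|^2+\lambda\phi^\T\xi=\|\psi\|^2+\lambda\psi^\T\zeta$. Hence
\[
 \frac{t^2}{r}\le\langle Q,X\rangle-\langle Q,E\rangle
 \le(\phi^\T\xi)(\psi^\T\zeta)+\|E\|\|\phi\|\|\psi\|\le\frac{t^2}{2r}+\delta^2t,
\]
and $t\le2r\delta^2$. Thus $K=UV^\T$ has row norms
\begin{equation}\label{bounded}
 b\le\lambda\xi+\phi,\qquad c\le\lambda\zeta+\psi,\qquad\mbox{with $\phi$ and $\psi$ small}.
\end{equation}

\noindent
{\bf Step 2:} the box $[-\alpha,\alpha]^{m\times n}$. The two factorizations
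$\xi\zeta^\T\pm K=[\xi\ \ U][\zeta\ \ \pm\!V]^\T$ have width $r+1$ and row norms at most $\xi+b$ and
$\zeta+c$, and $\xi\zeta^\T\pm(K+E)\ge0$. Lemma \ref{lem-cover} gives small $x,y$ with
\[
 |K|\le\xi\zeta^\T+x(\zeta+c)^\T+(\xi+b)y^\T .
\]
By \eqref{bounded}, $K$ is almost bounded, and $\widehat X=K^\flat$ has the required properties.

\medskip\noindent
{\bf Step 3:} the box $[0,\alpha]^{m\times n}$. Now also $K+E\ge0$. By \eqref{bounded},
$\mu:=\max\{1,\|U\|,\|V\|\}=O(1)$. Apply Proposition \ref{prop-key}(b), with $r+1$ in place of $r$, to
$U/\mu$, $V/\mu$ and $E/\mu^2$. As in \eqref{Kprime}, we obtain $K'=(U+A)(V+B)^\T\in\Lambda_r$ with
$\|A\|_F,\|B\|_F=O(\delta)$ and $K'\ge-xy^\T$ for some small $x,y$. The row norms of $A$ and $B$ form small
vectors, so $K'$ is almost bounded by \eqref{bounded} and Step 2. The matrix $Z:=(K')^\flat$ satisfies
\[
 |Z|\le\xi\zeta^\T,\qquad Z\ge-xy^\T,\qquad\|Z-K\|_F=O(\delta).
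\]
Let the columns of $P$ be an orthonormal basis of the range of $Z$, and let $\ell$ be the vector of the norms
of the rows of $P$. Then $\|\ell\|\le\sqrt r$, and each column $Z_j$ obeys
\[
 \|Z_j\|=\|P^\T Z_j\|\le\langle\ell,|Z_j|\rangle\le\langle\ell,Z_j\rangle+2\langle\ell,x\rangle y_j .
\]
If $\langle\ell,Z_j\rangle<y_j$, then $\|Z_j\|=O(y_j)$, and we replace $Z_j$ by zero. Otherwise we replace
it by $Z_j+\langle\ell,Z_j\rangle x$, which is nonnegative. The resulting matrix $Z'$ has its columns in the
range of $(I+x\ell^\T)Z$, so $Z'\in\Lambda_r$. Moreover $\|Z'-Z\|_F=O(\delta)$ and
$0\le Z'\le(\xi+\sqrt r\,x)\zeta^\T$. We take $\widehat X=(Z')^\flat$.
\end{proof}

\subsection{Optimality of the exponents}

Each term of the minimum in \eqref{theta} has its own obstruction. The first is a single negative entry
whose row and column carry little of the norm of the matrix. The second is a large number of slightly
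negative entries in distinct rows and columns. It is built from the sphere packing familiar in polytope
approximation \cite{Dudley}, and analyzed by the usual comparison of trace and rank (see \cite{Alon}).

\begin{theorem}\label{thm-sharp}
Fix $r$, $p$ and one of the four types of set $\Omega$ in Theorems \ref{thm-cone} and \ref{thm-box}, with the
corresponding exponent $\theta$. Put $s(X):=\|X\|$ for the cones and $s(X):=\alpha\sqrt{mn}$ for the boxes.
There are $c_0>0$ and a sequence of square matrices $X\in\Omega$, possibly of growing order, with
\[
 0<e_p(X)/s(X)\to0\qquad{\rm and}\qquad d_p(X)\ge c_0\,s(X)^{1-\theta}e_p(X)^\theta .
\]
If $\theta<1/2$, the same holds when $d_p(X)$ is replaced by the distance from $X$ to $\Gamma_{r'}$ for any
fixed $r'\ge r$, with $c_0$ depending on $r'$.
\end{theorem}
\begin{proof}
We bound distances from below in the spectral norm, which suffices for every $p$. For the cones, our examples
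are doubly nonnegative, and the only constraint on the entries of the approximant $Z$ that we use is $Z\ge0$.
For the boxes we take $\alpha=1$; the examples have entries in $[0,1]$, and we use only $Z_{ij}\le1$.

\medskip\noindent
{\bf Case 1:} cones, $\theta=1/2$. For $t>0$ let
\begin{equation}\label{example}
 X_t:=I_{r-2}\oplus
 \begin{bmatrix}5&3&4t&0\\3&5&0&4t\\4t&0&8t^2&0\\0&4t&0&8t^2\end{bmatrix}.
\end{equation}
The second block is the Gram matrix of $(2,1)$, $(2,-1)$, $(t,2t)$, $(t,-2t)$ plus
$3t^2({\bf e}_3+{\bf e}_4)({\bf e}_3+{\bf e}_4)^\T$. So $X_t$ is doubly nonnegative, $e_p(X_t)\le6t^2$, and
$\|X_t\|\to8$ as $t\downarrow0$. Suppose that $\|Z-X_t\|=o(t)$ along some sequence $t\downarrow0$, with
$Z=Z(t)\in\Lambda_r$. The leading $r\times r$ block of $Z$ is then invertible and its Schur complement
vanishes. Consequently
\[
 Z_{r+1,r+2}=\begin{bmatrix}4t&0\end{bmatrix}\begin{bmatrix}5&3\\3&5\end{bmatrix}^{-1}
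 \begin{bmatrix}0\\4t\end{bmatrix}+o(t^2)=-3t^2+o(t^2)<0 .
\]
Hence $\liminf_{t\downarrow0}d_p(X_t)/t>0$. This argument is valid for every $r\ge2$.

\medskip\noindent
{\bf Case 2:} cones, $\theta<1/2$. For small $h>0$, let $\{a_1,\ldots,a_n\}$ be a maximal subset of the unit
sphere of $\R^{r-1}$ that is closed under negation and has mutual distances at least $2\sqrt h$.
By maximality it is a $2\sqrt h$-net, so $n\ge c_1h^{-(r-2)/2}$ with $c_1>0$ depending only on $r$. Let
\[
 K_{ij}:=1-h+\langle a_i,a_j\rangle=\tfrac12\|a_i+a_j\|^2-h,
\]
and let $P$ be the permutation matrix of $a\mapsto-a$. Then $K\in\Lambda_r$ is PSD, it equals $-h$ on the
support of $P$, and it is positive elsewhere. Thus $X:=K+h(I+P)$ is doubly nonnegative. Its mean row sum and
its trace give $n/2\le\|X\|\le2n$, and
\[
 e_p(X)/\|X\|\le4h\,n^{1/p-1}=O\big(h^{1+\kappa(r,p)}\big)=O(h^{1/\theta}).
\]
If $Z\ge0$ has rank at most $r'$, then
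$hn\le\langle Z-K,P\rangle\le\|Z-K\|_*\le(r+r')\|Z-K\|$. So $\|Z-X\|\ge hn/(r+r')-2h$, which is at least
a constant times $h\|X\|$ as $h\downarrow0$.

\medskip\noindent
{\bf Case 3:} boxes, $\theta=1/2$. Let $w:=(2,1,\ldots,1)^\T\in\R^{k+1}$, and let $K$ be the direct sum of
$\frac12ww^\T$ and $r-1$ all-ones matrices of order $k$. Then $X:=K-{\bf e}_1{\bf e}_1^\T$ has entries in
$[0,1]$, $e_p(X)\le1$ and $s(X)=rk+1$. Compress $X$ to the span of ${\bf e}_1$ and the normalized indicator
vectors of the $r$ remaining groups of $k$ indices. The result is
\[
 \begin{bmatrix}1&\sqrt k\,{\bf e}_1^\T\\ \sqrt k\,{\bf e}_1&k\,{\rm Diag}(\frac12,1,\ldots,1)\end{bmatrix}.
\]
If $Z\in\Lambda_r$ and $\|Z-X\|=o(\sqrt k)$, the same compression of $Z$ is singular, and its Schur complement
gives $Z_{11}=2+o(1)>1$. Hence $\liminf_{k\to\infty}d_p(X)/\sqrt k>0$.

\medskip\noindent
{\bf Case 4:} boxes, $\theta<1/2$. Choose $n\ge c_1h^{-(r-1)/2}$ nonnegative unit vectors $a_i\in\R^r$ with
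mutual distances at least $2\sqrt h$. Put $K_{ij}:=(1+h)\langle a_i,a_j\rangle$ and $X:=K-hI$. Then $X$ has
entries in $[0,1]$, $s(X)=n$, and $e_p(X)/n\le hn^{1/p-1}=O(h^{1/\theta})$. If $Z\in\Lambda_{r'}$ has entries
at most $1$, then ${\rm tr}(K-Z)\ge hn$, and we conclude as in Case 2.
\end{proof}

\begin{remark}
The matrices \eqref{example} have fixed order $r+2$. So for the nonnegative cone with $r\ge2$ and
$m,n\ge r+2$, the Lipschitz error bound, and with it the calmness studied in \cite{QPL}, fails at some points.
For a fixed size, Lemma \ref{lem-perron} and the equivalence of norms show that the right exponent is $1/2$.
The smaller exponents in \eqref{theta} appear only when the constant is required to be independent of the size.
\end{remark}

\subsection{Exact penalty and alternating projections}

We return to the MPEC \eqref{mpec}. Its least gap is $e_1(X)$, so the case $p=1$ applies.

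\begin{theorem}\label{thm-penalty}
Let $\Omega=\{X\ge0\ |\ \|X\|_F\le R_0\}$ with $R_0>0$, and let $f$ be Lipschitz on $\Omega$ with modulus $L_f$
in the Frobenius norm. For $\nu=1/2$ and every $\rho>4L_f\sqrt{R_0}$, problem \eqref{mpec} has the same optimal
value and the same global solutions as
\begin{equation}\label{penalty}
 \min\big\{f(X)+\rho\big(\|X\|_*-\langle X,Y\rangle\big)^{\nu}:\ X\in\Omega,\ \|Y\|\le1,\ \|Y\|_*\le r\big\}.
\end{equation}
If $r\ge2$ and $m,n\ge r+2$, there is a Lipschitz $f$ for which the optimal values differ for all $\nu>1/2$
and $\rho>0$.
\end{theorem}
\begin{proof}
The projection onto the Frobenius ball is nonexpansive, and it preserves nonnegativity and rank. So
Lemma \ref{lem-perron} gives $d_2(X)\le4\sqrt{R_0e_1(X)}$ for $X\in\Omega$ with $e_1(X)\le R_0$. For larger
$e_1(X)$ the same bound follows from $0\in\Gamma_r$. Let $f^*$ be the optimal value of \eqref{mpec}, and let
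$(X,Y)$ be feasible for \eqref{penalty} with gap $G$. Since $G\ge e_1(X)$,
\[
 f(X)+\rho\sqrt G\ge f^*+\big(\rho-4L_f\sqrt{R_0}\big)\sqrt G .
\]
The feasible points with $G=0$ are those of \eqref{mpec}, and the first assertion follows. For the second,
take $f:=-d_2$, so that $f^*=0$. Pad the matrices \eqref{example} with zeros and multiply them by a fixed
constant so that they lie in $\Omega$. At these points, with the best $Y$, the objective of \eqref{penalty}
is at most $-c_0t+O(t^{2\nu})$ for some $c_0>0$. This is negative for small $t$.
\end{proof}

Next we consider the method of alternating projections \cite{SN},
\begin{equation}\label{ap}
 K^0\in\Lambda_r,\qquad K^{k+1}\in\mathop{\arg\min}_{Z\in\Lambda_r}\|Z-K^k_+\|_F .
\end{equation}
For a matrix $K$ with compact SVD $\overline U\Sigma\overline V^\T$, write
\[
 g(K):=\max\big\{\|K_-\overline V\|_F,\ \|\overline U^\T K_-\|_F\big\},\qquad g(0):=0 .
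\]
This measures the part of $K_-$ that is tangent to the manifold of matrices with the rank of $K$.
Proposition \ref{prop-key}(a) yields a global inequality of \L ojasiewicz type for it.

\begin{proposition}\label{prop-grad}
Let $r\ge2$, $\theta=\theta(r,2)$ and $L:=4500\,r^{3/2}$. Every $K\in\Lambda_r$ with $\|K\|_F\le1$ satisfies
$\|K_-\|_F^{2-\theta}\le L\,g(K)$.
\end{proposition}
\begin{proof}
Write $N:=K_-$, $g:=g(K)$ and $\sigma:=\|N\|\le1$, and assume $N\ne0$. We first show that
\begin{equation}\label{opnorm}
 \sigma^3\le6rg^2 .
\end{equation}
Take unit vectors $x,y\ge0$ with $Ny=\sigma x$ and $N^\T x=\sigma y$. For the columns $K_j$ and $N_j$ put
$w_j:=\|K_j\|$ and $z_j:=\|\overline U^\T N_j\|$, so that $\|z\|\le g$. Then
\[
 \sigma^2y_j^2=\langle x,N_j\rangle^2\le\|N_j\|^2=-\langle N_j,K_j\rangle\le w_jz_j .
\]
Thus $\sigma^{4/3}y_j^2\le(y_jw_j)^{2/3}z_j^{2/3}$. Summing over $j$ and using H\"older's inequality, we get
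$\sigma^2\le\langle y,w\rangle g$. Let $\ell$ be the vector of the norms of the rows of $\overline U$.
Then $w_j=\|\overline U^\T K_j\|\le\langle\ell,K_j+2N_j\rangle$. Since
$\|Ky\|=\|KN^\T x\|/\sigma\le g/\sigma$, it follows that
\[
 \langle y,w\rangle\le\langle\ell,Ky+2Ny\rangle\le\sqrt r\,(g/\sigma+2\sigma).
\]
Hence $\sigma^3\le\sqrt r\,g^2+2\sqrt r\,g\sigma^2\le\sqrt r\,g^2+\frac12\sigma^3+2rg^2\sigma$, which gives
\eqref{opnorm}.

Now apply Proposition \ref{prop-key}(a) with $p=2$, $E=W=N$, $U_0=\overline U\Sigma^{1/2}$ and
$V_0=\overline V\Sigma^{1/2}$. We have $\gamma(N)\le\sqrt2\,g$, and $\|E\|^{1/2}\|W\|\le\sqrt{6r}\,g$ by
\eqref{opnorm}. Therefore $\|N\|_F^2\le1800\,r\sqrt{6r}\,\|N\|_F^\theta\,g$.
\end{proof}

We combine this with the standard summation argument for such inequalities (see \cite{ABS}). That argument
alone does not control the steps of \eqref{ap}, because a truncated SVD can jump when singular values are
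close. We therefore follow the iterates through the singular value soft-thresholding map.

\begin{theorem}\label{thm-ap}
Let $r\ge2$ and $\theta=\min\{1/2,\,4/(r+2)\}$. Every sequence \eqref{ap} converges to a nonnegative matrix
$K^\infty\in\Lambda_r$. With $R_0:=\|K^0\|_F$ and an absolute constant $C$,
\begin{align}
 \|K^k_-\|_F&\le R_0\big(Cr^3/k\big)^{1/(2-2\theta)}&&(k\ge1),\label{rate}\\
 \|K^k-K^\infty\|_F&\le Cr^{5/2}R_0^{1-\theta}\|K^k_-\|_F^\theta&&(k\ge0).\label{limit}
\end{align}
If $K^0$ is a nearest point of $\Lambda_r$ to a nonnegative matrix $X$ in the Frobenius norm, then
\[
 \|X-K^\infty\|_F\le e_2(X)+Cr^3\|X\|^{1-\theta}e_2(X)^\theta .
\]
\end{theorem}
\begin{proof}
We may assume $R_0=1$. Neither projection increases the Frobenius norm, so $\|K^k\|_F\le1$ for all $k$.
Put $\eta_k:=\|K^k_-\|_F$ and $g_k:=g(K^k)$. If some $\eta_k$ vanishes, the sequence is constant from that
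index on.

Fix $k$, write $K=K^k$ and $N=K_-$, and note that $K_+=K+N$. The matrices $K+N\overline V\,\overline V^\T$ and
$K+\overline U\,\overline U^\T N$ belong to $\Lambda_r$. Comparing $K^{k+1}$ with them gives
\begin{equation}\label{descent}
 \eta_{k+1}^2\le\|K^{k+1}-K_+\|_F^2\le\eta_k^2-g_k^2 .
\end{equation}
By Proposition \ref{prop-grad}, $g_k\ge\eta_k^{2-\theta}/L$. As long as $\eta_{k+1}>0$, the convexity of
$t\mapsto t^{\theta-1}$ therefore yields $\eta_{k+1}^{2\theta-2}\ge\eta_k^{2\theta-2}+(1-\theta)/L^2$.
This proves \eqref{rate}. For $\eta_k>0$, the concavity of $t\mapsto t^{\theta/2}$ yields
\begin{equation}\label{sum}
 g_k\le\frac{\eta_k^2-\eta_{k+1}^2}{g_k}\le L\eta_k^{\theta-2}(\eta_k^2-\eta_{k+1}^2)
 \le\frac{2L}{\theta}\big(\eta_k^\theta-\eta_{k+1}^\theta\big).
\end{equation}

Let $\mathbb B$ be the spectral norm unit ball, and let $S_\tau(Z):=Z-\Pi_{\tau\mathbb B}(Z)$, where
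$\Pi_{\tau\mathbb B}$ is the metric projection onto $\tau\mathbb B$. This map is nonexpansive in the Frobenius
norm, and it replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. Let $\tau\ge\eta_k$ and
$N_\perp:=(I-\overline U\,\overline U^\T)N(I-\overline V\,\overline V^\T)$. The row and column spaces of
$N_\perp$ are orthogonal to those of $K$, and $\|N_\perp\|\le\tau$. So $S_\tau(K+N_\perp)=S_\tau(K)$.
Also $K^{k+1}$ is a truncated SVD of $K+N$, and $\sigma_{r+1}(K+N)\le\|N\|\le\tau$. So
$S_\tau(K^{k+1})=S_\tau(K+N)$. Consequently
\[
 \|S_\tau(K^{k+1})-S_\tau(K^k)\|_F\le\|N-N_\perp\|_F\le\sqrt2\,g_k .
\]
By \eqref{descent}, the value $\tau=\eta_k$ is admissible at all later steps as well. Since
$\|Z-S_\tau(Z)\|_F\le\sqrt r\,\tau$ on $\Lambda_r$, we obtain from \eqref{sum} that
\[
 \|K^l-K^k\|_F\le2\sqrt r\,\eta_k+\frac{2\sqrt2\,L}{\theta}\,\eta_k^\theta\qquad\forall\,l>k .
\]
As $\eta_k\to0$, the sequence converges to a nonnegative element of $\Lambda_r$. The bound \eqref{limit}
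follows because $\eta_k\le1$ and $1/\theta\le r$. For the last assertion use \eqref{limit} with $k=0$,
together with $\|K^0_-\|_F\le\|X-K^0\|_F=e_2(X)$ and $\|K^0\|_F\le\sqrt r\,\|X\|$.
\end{proof}

We end with the scope of these results. They concern the ordinary rank, and not nonnegative factorizations.
The limit $K^\infty$ is not claimed to be a nearest point of $\Gamma_r$, but by Theorem \ref{thm-sharp} no
method can have a size-independent guarantee of this form with a larger exponent. We have not optimized the
dependence of the constants on $r$, and we do not claim that the rate \eqref{rate} is optimal.

%-------------------------------------------------------------------------
\bigskip\noindent
{\bf\large Appendix}

\medskip\noindent
{\bf Proof of Lemma \ref{lem-cover}:}
Append zero columns so that the width is exactly $r$. Write $\kappa=\kappa(r,p)$ and $1/q:=1-1/p$, and let
$h_{ij}:=\max\{0,-\langle\hat u_i,\hat v_j\rangle\}\in[0,1]$, so that $(K_-)_{ij}=h_{ij}b_ic_j$.
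The main task is to prove that
\begin{equation}\label{matching}
 \sum_{i,j}M_{ij}\Big(\frac{h_{ij}}{50}\Big)^{1+\kappa}\le9\|E\|_p
 \quad\mbox{whenever}\quad M\ge0,\ \ \sum_jM_{ij}\le b_i^2,\ \ \sum_iM_{ij}\le c_j^2 .
\end{equation}
Fix such an $M$, and let $\mathcal I$ be the set of pairs $\iota=(i,j)$ with $M_\iota h_\iota>0$.
We may assume that $\mathcal I\ne\emptyset$.

\medskip\noindent
{\bf Step 1:} a neighborhood for each negative entry. For $\iota=(i,j)\in\mathcal I$ define
\[
 Z_\iota:=\{s\hat u_i-t\hat v_j\ |\ s,t\in[1,2]\},\qquad
 T_\iota:=\{z\in\R^r\ |\ {\rm dist}(z,Z_\iota)\le\sqrt{h_\iota}\}.
\]
Each $T_\iota$ lies in the ball of radius $5$ about the origin. Let $\mu$ be the uniform probability measure on
that ball and $\tau_\iota:=\mu(T_\iota)$. The set $Z_\iota$ is a parallelogram, possibly degenerate, of area
$\sqrt{1-h_\iota^2}$. Within a plane containing it, its $\sqrt{h_\iota/2}$-neighborhood has area at least
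$\sqrt{1-h_\iota^2}+\pi h_\iota/2\ge1$. The set $T_\iota$ contains the product of this neighborhood with the
ball of radius $\sqrt{h_\iota/2}$ in the orthogonal complement of the plane. The volumes $\omega_d$ of the unit
balls of $\R^d$ satisfy $\omega_{r-2}/\omega_r=r/(2\pi)$, so
\begin{equation}\label{volume}
 \tau_\iota\ge\frac{\omega_{r-2}(h_\iota/2)^{(r-2)/2}}{5^r\omega_r}
 \ge\frac1{80}\Big(\frac{h_\iota}{50}\Big)^{(r-2)/2}.
\end{equation}
For $z\in T_\iota$, let $s_\iota=s_\iota(z)$ and $t_\iota=t_\iota(z)$ in $[1,2]$ be the coordinates of the
point of $Z_\iota$ nearest to $z$, with $s_\iota=t_\iota$ if $h_\iota=1$. They are continuous on $T_\iota$,
and we extend them by zero.

\medskip\noindent
{\bf Step 2:} overlapping neighborhoods give negative averages. For fixed $z$, the function
\[
 \Phi_z(u,v):=\langle u,v\rangle+\tfrac14\|u-v-z\|^2
\]
is convex, because its quadratic part is $\frac14\|u+v\|^2$. It majorizes $\langle u,v\rangle$, and
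$\Phi_z(s_\iota\hat u_i,t_\iota\hat v_j)\le-\frac34h_\iota$ when $z\in T_\iota$. Let $\lambda_\iota\ge0$ be
weights that vanish unless $z\in T_\iota$. The Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{jensen}
 \Big\langle\sum_\iota\lambda_\iota s_\iota\hat u_i,\ \sum_\iota\lambda_\iota t_\iota\hat v_j\Big\rangle
 \le-\frac34\Big(\sum_\iota\lambda_\iota\Big)\Big(\sum_\iota\lambda_\iota h_\iota\Big)
 \le-\frac34\Big(\sum_\iota\lambda_\iota\sqrt{h_\iota}\Big)^2 .
\end{equation}
We choose the weights as follows. Put
\[
 F(z):=\sum_{\iota:\,z\in T_\iota}M_\iota h_\iota\tau_\iota^{-1/p},\qquad
 w_\iota(z):=\Big(\frac{M_\iota h_\iota\tau_\iota^{-1/p}}{F(z)}\Big)^{1/2}\ \ {\rm for}\ z\in T_\iota,
\]
and $w_\iota(z):=0$ for $z\notin T_\iota$. Then $\sum_\iota w_\iota(z)^2\le1$. With
$\lambda_\iota:=w_\iota\tau_\iota^{-1/(2p)}\sqrt{M_\iota}$ we have
$\sum_\iota\lambda_\iota\sqrt{h_\iota}=\sqrt F$. Define the nonnegative vectors
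\[
 a(z):=\sum_{\iota=(i,j)}\frac{\lambda_\iota s_\iota}{b_i}\,{\bf e}_i\in\R^m,\qquad
 a'(z):=\sum_{\iota=(i,j)}\frac{\lambda_\iota t_\iota}{c_j}\,{\bf e}_j\in\R^n .
\]
The left side of \eqref{jensen} equals $a^\T Ka'$. Since $a^\T(K+E)a'\ge0$, it follows that
$a^\T Ea'\ge\frac34F$. Integration yields
\begin{equation}\label{tested}
 \frac34\sum_\iota M_\iota h_\iota\tau_\iota^{1/q}\le\langle E,G\rangle\le\|E\|_p\|G\|_q,
 \qquad G:=\int a(z)a'(z)^\T\,d\mu(z).
\end{equation}

\noindent
{\bf Step 3:} the bound $\|G\|_q\le4$. We have $G=\mathcal A\mathcal A'^*$, where
$\mathcal A\varphi:=\int\varphi\,a\,d\mu$ and $\mathcal A'\varphi:=\int\varphi\,a'\,d\mu$ for
$\varphi\in L^2(\mu)$. The first operator factors as $\mathcal A=HD^{1/p}\mathcal E$, where
\[
 \mathcal E\varphi:=\Big(\int\varphi\,w_\iota s_\iota\,d\mu\Big)_{\iota\in\mathcal I},\qquad
 D:={\rm Diag}(\tau_\iota^{-1/2}),
\]
and the column of $H$ with index $\iota=(i,j)$ is $\sqrt{M_\iota}\,{\bf e}_i/b_i$. The matrix $HH^\T$ is
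diagonal with entries at most $1$, by the constraint on the row sums of $M$. So $\|H\|\le1$. From
$\sum_\iota w_\iota^2s_\iota^2\le4$ we get $\|\mathcal E\|_2\le2$. Since $w_\iota$ vanishes outside $T_\iota$,
the Cauchy--Schwarz inequality also gives
\[
 \|D\mathcal E\varphi\|^2\le\sum_\iota\int\varphi^2w_\iota^2s_\iota^2\,d\mu\le4\int\varphi^2\,d\mu,
\]
that is, $\|D\mathcal E\|_\infty\le2$.

We use the three lines theorem for Schatten norms \cite[Chapter III, \S13]{GK}. It states that if a bounded
analytic matrix function on the strip $0\le{\rm Re}\,\zeta\le1$ has $\|\cdot\|_2\le\beta$ on
${\rm Re}\,\zeta=0$ and $\|\cdot\|_\infty\le\beta$ on ${\rm Re}\,\zeta=1$, then it has
$\|\cdot\|_{2/(1-\zeta)}\le\beta$ at each real $\zeta\in[0,1]$. As $\mathcal E$ has finite rank, and $D^\zeta$
is unitary for imaginary $\zeta$, the theorem applies to $\zeta\mapsto D^\zeta\mathcal E$ with $\beta=2$.
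At $\zeta=1/p$ it gives $\|\mathcal A\|_{2q}\le2$. In the same way $\|\mathcal A'\|_{2q}\le2$, and H\"older's
inequality yields $\|G\|_q\le4$.

By \eqref{volume}, $\tau_\iota^{1/q}\ge(h_\iota/50)^\kappa/80$. Thus \eqref{tested} proves \eqref{matching},
since $\frac43\cdot4\cdot\frac{80}{50}<9$.

\medskip\noindent
{\bf Step 4:} linear programming duality. Because $1/\theta\ge1+\kappa$, inequality \eqref{matching} remains
true with the exponent $1/\theta$. The dual of the maximization over $M$ provides numbers $\xi_i,\chi_j\ge0$
such that
\[
 \xi_i+\chi_j\ge(h_{ij}/50)^{1/\theta}\quad\forall\,i,j,\qquad
 \sum_i\xi_ib_i^2+\sum_j\chi_jc_j^2\le9\|E\|_p .
\]
Set $x_i:=50\,\xi_i^\theta b_i$ and $y_j:=50\,\chi_j^\theta c_j$. Since
$h_{ij}\le50(\xi_i^\theta+\chi_j^\theta)$, we have $K_-\le xc^\T+by^\T$. Finally $2\theta\le1$, so H\"older's
inequality gives
\[
 \|x\|^2+\|y\|^2\le2500\,(9\|E\|_p)^{2\theta}\big(\|b\|^2+\|c\|^2\big)^{1-2\theta}.
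\]
Taking square roots and using $9^\theta\le3$ finishes the proof.\hfill$\Box$

\end{document}
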